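# The Input Cost of Aggregate Barrier Constraints in Counting Tasks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A counting task requires at least $m$ of $M$ agents to stay in a region. A min-norm quadratic program can enforce it with one barrier constraint per agent or, as recently proposed, with one aggregate constraint. We determine what this reduction costs in terms of the largest input given to a single agent. We consider single integrators and a region contained in a half-space. The filters are locally Lipschitz and enforce the task from every state that satisfies it with a fixed margin. Their $r<M$ affine constraints depend only on the state and allow the team to stand still. For every $m$, the least worst-case amplification of the peak input lies between $\frac1{10}M^{1/(2r)}$ and $\frac32+\frac12M^{1/(2r)}$. With one constraint it is at least $(1+\sqrt M)/2$, whichever barrier is used. The factor two is a sharp threshold: a fixed factor above two takes $\Theta(\log M)$ constraints, and a fixed factor below two takes $\Omega(M)$.

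## I. Introduction

Many requirements on a fleet are quotas: some number of drones must stay near a depot, or some number of sensors must remain within range of a site. A controller for such a *counting task* acts on the whole team, but each vehicle has its own actuators. The largest individual input therefore matters as much as the total effort.

Control barrier functions (CBFs) enforce such requirements through a quadratic program (QP) that changes a nominal input as little as possible [2]. Boolean combinations of constraints can be merged into one smooth CBF [3]. For counting tasks, Ong et al. [4] impose $M$ constraints, one per agent. Mitsos, Haesaert and Liu [1] replace them by a single constraint, built from a smooth approximation of the $m^{\rm th}$ largest agent value. Their QP has no input bounds, so the size of the individual inputs is left open.

Earlier work addresses other limitations. Lower bounds on the error of smooth maxima are given in [5], and the feasibility of several CBF constraints under input bounds is studied in [6], [7]. CBF filters can create unwanted equilibria [8], and topology can make such equilibria unavoidable [9]. To our knowledge, no earlier result relates the number of constraints to the peak input.

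We find this relation up to universal constants. For single integrators and the filters of Def. 2.1, let $\Gamma^\star$ be the least worst-case peak input achievable with $r<M$ constraints when all nominal speeds are at most one. We prove
$$\max\Big\{2-\frac{2r}{M},\ \frac{M^{1/(2r)}}{10}\Big\}\ \le\ \Gamma^\star\ \le\ \frac{3+M^{1/(2r)}}{2}. \tag{1}$$
Thus the controller of [1] can command a speed of order $\sqrt M$, and no other barrier avoids this, even for $m=1$. A second constraint reduces the order to $M^{1/4}$, and logarithmically many make it constant.

The lower bound begins with a retract argument in the spirit of Ważewski [10]. The upper bound adds clipped copies of the constraint of [1], which are relaxed surrogate constraints in the sense of Glover [11]. Its analysis uses a variant of the classical inequality $\|p\|_1\|p\|_\infty\le\frac{1+\sqrt M}{2}\|p\|_2^2$.

Sec. II defines the filters, and Sec. III proves the lower bounds. Sec. IV constructs the controller, Sec. V gives an example, and Sec. VI concludes.

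## II. Preliminaries & Problem Formulation

**Notation.** The Euclidean norm is $\|\cdot\|$, and $s_+=\max\{s,0\}$, applied entrywise to vectors. The *peak* of a stacked vector $u=(u_1,\dots,u_M)$ is $\|u\|_{\max}=\max_i\|u_i\|$.

### A. System model

As in the case study of [1], the $M\ge2$ agents are single integrators,
$$\dot x_i=u_i,\qquad x_i,u_i\in\mathbb R^n. \tag{2}$$
Let $h:\mathbb R^n\to\mathbb R$ have a locally Lipschitz gradient, and let $\mathcal C=\{h\ge0\}$. We assume that $\mathcal C$ lies in a half-space, as every bounded region does. After a translation,
$$\mathcal C\subseteq\{\xi\in\mathbb R^n: e^\top\xi\ge0\}$$
for a unit vector $e$.

Fix $m\in\{1,\dots,M\}$, and let $h_{(m)}(x)$ be the $m^{\rm th}$ largest of the values $h(x_i)$. The counting invariance task is to keep $h_{(m)}\ge0$. We also fix a margin $W>0$ such that $h(x_{\rm in})\ge W$ for some point $x_{\rm in}$.

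### B. Control barrier functions and min-norm filters

For $\tau>0$, let $Z_k=\sum_{|I|=k}\exp\big(\sum_{i\in I}h(x_i)/\tau\big)$. The barrier of [1, Sec. III] is
$$H=\tau\ln Z_m-\tau\ln Z_{m-1}-\tau\ln\tbinom Mm.$$
Its gradient is locally Lipschitz, and
$$0\le h_{(m)}-H\le\tau\Big(\ln\tbinom Mm+\ln\tbinom M{m-1}\Big). \tag{3}$$
The controller imposes $\dot H\ge-\alpha(H)$, where $\alpha$ is a locally Lipschitz extended class-$\mathcal K$ function.

More generally, a *filter with $r$ constraints* maps a nominal input $v$ to
$$\pi(x,v)=\arg\min_u\ \tfrac12\|u-v\|^2\quad\text{s.t.}\quad A(x)u\ge-b(x), \tag{4}$$
where $A(x)$ has $r$ rows. For fixed $x$, the map $\Pi=\pi(x,\cdot)$ is a projection onto a polyhedron. It has the following standard properties [12].

- **(P1)** $\|\Pi v-\Pi v'\|^2\le(\Pi v-\Pi v')^\top(v-v')$. In particular, $\Pi$ is 1-Lipschitz.
- **(P2)** $\Pi v-v$ lies in the row space of $A$, and $\Pi(v+y)=\Pi v+y$ whenever $Ay=0$.
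- **(P3)** If $u=\Pi v$, then $\Pi(u+t(v-u))=u$ for all $t\ge0$.

We also use a special case of Robinson's theorem [13]. If the constraints active at the minimizer of (4) have linearly independent rows, then the minimizer exists for all nearby data $(A,b,v)$ and is locally Lipschitz in these data.

### C. Problem formulation

**Definition 2.1.** A filter (4) defined on a set $\mathcal D$ is *admissible* if:

- **(A1)** $\{h_{(m)}\ge W\}\subseteq\mathcal D\subseteq\{h_{(m)}\ge0\}$;
- **(A2)** $b(x)\ge0$ on $\mathcal D$, so that $u=0$ is feasible;
- **(A3)** for each constant $v$ with $\|v\|_{\max}\le1$, the map $\pi(\cdot,v)$ is locally Lipschitz on $\mathcal D$, and from every state in $\mathcal D$ the system $\dot x=\pi(x,v)$ has a solution that stays in $\mathcal D$ for all $t\ge0$.

Its *peak gain* is $\Gamma=\sup\{\|\pi(x,v)\|_{\max}:x\in\mathcal D,\ \|v\|_{\max}\le1\}$.

Condition (A1) says that the task is not preassigned: any $m$ agents that are well inside $\mathcal C$ will do. Condition (A2) holds for any CBF constraint for (2) on its safe set. The rows of $A$ need not be gradients, and no symmetry is assumed.

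In the filter of [4], each agent's input is projected separately onto a convex set containing zero. Its $M$ constraints therefore give a peak gain of at most one.

**Problem 2.2.** For $1\le r<M$, determine the infimum $\Gamma^\star$ of the peak gain over admissible filters with $r$ constraints.

## III. Lower Bounds on the Peak Gain

We first show that, for any prescribed outward speeds, an admissible filter must nearly stop the whole team at some state. We then choose speeds that few constraints cannot cancel without amplifying some other nominal input.

### A. Forced standstill

Let $\mathcal Z$ be the set of vectors in $\mathbb R^M_{\ge0}$ with at least $m$ zero entries.

**Lemma 3.1.** If $F:\mathcal Z\to\mathcal Z$ is continuous and $F(z)-z$ is bounded, then $F(z)=0$ for some $z\in\mathcal Z$.

*Proof.* If $m=M$, then $\mathcal Z=\{0\}$. Let $m<M$, and put $\Delta=\{z\in\mathcal Z:\sum_iz_i=1\}$. This is the $(M-m-1)$-skeleton of the simplex with $M$ vertices. Since $m\ge1$, it contains the boundary of an $(M-m)$-simplex, which is a nonzero reduced cycle of top dimension. Hence $\Delta$ is not contractible.

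Suppose that $F$ has no zero. Choose $D>\sup_z\|F(z)-z\|_\infty$ and $\rho>MD$. For $z\in\Delta$, put $Y(z)=(\rho z-D\mathbf 1)_+$. This vector is nonzero, because some $z_i\ge1/M$. Its support is contained in the supports of both $z$ and $F(\rho z)$.

Consequently, the segments from $z$ to $Y(z)$ and from $Y(z)$ to $F(\rho z)$ lie in $\mathcal Z\setminus\{0\}$. So does the path $F(t\rho z)$, with $t$ decreasing from $1$ to $0$, which ends at $F(0)$. Concatenating these paths and dividing by the sum of the entries contracts $\Delta$ to a point, a contradiction. ∎

**Lemma 3.2.** Consider an admissible filter with $r<M$ constraints and peak gain $\Gamma$. Let $p\in\mathbb R^M_{\ge0}$ and $P=(p_1e,\dots,p_Me)$. There are a map $\Phi:\mathbb R^{Mn}\to\mathbb R^{Mn}$ and an $r$-dimensional subspace $\mathcal L$ such that:

- **(a)** $\|\Phi(v)\|_{\max}\le\Gamma$ whenever $\|v\|_{\max}\le1$;
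- **(b)** $\Phi$ satisfies (P1);
- **(c)** $\Phi(v)-v\in\mathcal L$ and $\Phi(v+y)=\Phi(v)+y$, for all $v$ and all $y\perp\mathcal L$;
- **(d)** $\Phi(-tP)=0$ for all $t\ge0$.

In particular, $P\in\mathcal L$.

*Proof.* The statement is unchanged by scaling $p$, so assume $p_i\le1$. Apply the nominal input $-P$. By (A2), $\pi(x,0)=0$. Property (P1) then shows that $u=\pi(x,-P)$ satisfies
$$\|u\|^2\le-P^\top u,\qquad\text{and hence}\qquad\|u\|\le\|P\|. \tag{5}$$

Fix $T>0$. For $z\in\mathcal Z$, start the closed loop at $x_i(0)=x_{\rm in}-z_ie$. At least $m$ agents start at $x_{\rm in}$, so $x(0)\in\mathcal D$. Define
$$F_i(z)=\big(-e^\top x_i(T)\big)_+.$$
At time $T$, at least $m$ agents are in $\mathcal C$, so $F(z)\in\mathcal Z$. The map $F$ is continuous by (A3) and Grönwall's inequality. With $R=e^\top x_{\rm in}\ge0$, (5) gives $|F_i(z)-z_i|\le R+T\|P\|$.

Lemma 3.1 now provides a trajectory with $e^\top x_i(T)\ge0$ for every $i$. Along it,
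$$\int_0^T\|u\|^2dt\ \le\ P^\top x(0)-P^\top x(T)\ \le\ R\sum_ip_i.$$
The right side does not depend on $T$. Hence there are states $x^k\in\mathcal D$ with $u^k:=\pi(x^k,-P)\to0$.

Put $\Phi_k=\pi(x^k,\cdot)$. By (P3) and (P1), $\|\Phi_k(-tP)-u^k\|\le|1-t|\,\|u^k\|$. Thus $\Phi_k(-tP)\to0$ for every $t\ge0$.

Let $\mathcal L_k$ be an $r$-dimensional subspace containing the rows of $A(x^k)$. The maps $\Phi_k$ are 1-Lipschitz and fix zero. By the Arzelà–Ascoli theorem and compactness of the Grassmannian, along a subsequence $\Phi_k\to\Phi$ locally uniformly and $\mathcal L_k\to\mathcal L$. The gain bound, (P1) and (P2) pass to the limit, so (a)–(d) hold. Finally, $P=\Phi(-P)-(-P)\in\mathcal L$. ∎

### B. From standstill to large inputs

**Theorem 3.3.** In the setting of Sec. II, every admissible filter with $r<M$ constraints satisfies:

**(i)** $\Gamma\ge(1+\sqrt M)/2$ if $r=1$;

**(ii)** $\Gamma\ge M^{1/(2r)}/10$;

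**(iii)** $\Gamma\ge2-2r/M$.

*Proof.* Each part applies Lemma 3.2 with a different $p$.

**(i)** Take $p=(\sqrt M-1,1,\dots,1)$ and $v=(e,-e,\dots,-e)$. Then $P$ spans $\mathcal L$, and
$$P^\top v=\sqrt M-M=-\tfrac12\|P\|^2.$$
Thus $y=v+P/2$ is orthogonal to $\mathcal L$. By (c) and (d), $\Phi(v)=\Phi(y-P/2)=y$. The first block of $y$ is $\frac{1+\sqrt M}{2}e$, and (a) gives the claim.

**(ii)** Let $X=M^{1/(2r)}$. For any choice of $p$, the map $\Phi$ fixes every vector of the nonzero subspace $\mathcal L^\perp$, so $\Gamma\ge1$. We may therefore assume $X>10$.

Put $K=\lfloor X^2\rfloor-1$. Since $\sum_{j=0}^rK^j\le(K+1)^r\le M$, there are disjoint groups of agents $B_0,\dots,B_r$ with $|B_j|=K^j$. Let $q_j$ be the stacked vector whose blocks equal $K^{-j/2}e$ on $B_j$ and vanish elsewhere. These $r+1$ vectors are orthonormal. Apply Lemma 3.2 with $P=\sum_jq_j$.

Since $\dim\mathcal L=r$, there is a vector $y=\sum_j\zeta_jq_j\perp\mathcal L$ with $\max_j|\zeta_j|=1$. The partial sums $S_l=\sum_{j\le l}\zeta_j$ satisfy $S_{-1}=0$ and $S_r=P^\top y=0$, and one of their increments has modulus one. After changing the sign of $y$ if necessary,
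$$S_l\ge\tfrac12\quad\text{for some }l\in\{0,\dots,r-1\}.$$

Let $E=B_0\cup\dots\cup B_l$. A subscript $E$ means that all blocks outside $E$ are set to zero. Define
$$t=\tfrac12K^{(l+1)/2},\qquad v'=t(y-P),\qquad v=v'-v'_E.$$
Then $\|v\|_{\max}\le2tK^{-(l+1)/2}=1$, so $u=\Phi(v)$ has peak at most $\Gamma$. By (c) and (d), $\Phi(v')=ty$. Property (b) gives
$$\|u_E-ty_E\|^2\le\|u-ty\|^2\le(u_E-ty_E)^\top(tP_E-ty_E).$$
It follows that $(u_E-ty_E)^\top(u_E-tP_E)\le0$. We expand this product, use $y_E^\top P_E=S_l$, drop the term $\|u_E\|^2$ and divide by $t$:
$$tS_l\ \le\ u_E^\top(P_E+y_E)\ \le\ 2\Gamma\sum_{j\le l}K^{j/2}\ \le\ \frac{4\Gamma t}{\sqrt K-1}. \tag{6}$$
Hence $\Gamma\ge(\sqrt K-1)/8$. Finally, $K>X^2-2\ge(X-1)^2$, so $\sqrt K-1\ge X-2\ge0.8X$.

**(iii)** Take $p=(1,\dots,1)$. Let $\xi_i$ be the stacked vector with $e$ in block $i$ and zeros elsewhere. These vectors are orthonormal, so the squared norms of their projections onto $\mathcal L$ sum to at most $r$. Choose $i$ for which this squared norm is at most $r/M$.

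The input $v=-P+2\xi_i$ has peak one. Let $u=\Phi(v)$. By (c), $u-2\xi_i\in\mathcal L$, so $\|u\|^2\ge4(1-r/M)$. Property (b) with $v'=-P$ gives $\|u\|^2\le2\xi_i^\top u\le2\Gamma$. ∎

These bounds do not depend on $m$, $W$ or $n$. For $m=1$, a preassigned agent could be kept in $\mathcal C$ by one constraint with gain one. In that case the whole growth in $M$ is caused by (A1).

### C. Weighted objectives

Agent weights of bounded ratio do not change the exponent, even if they depend on the state.

**Proposition 3.4.** Replace the objective in (4) by $\frac12\sum_iw_i(x)\|u_i-v_i\|^2$, with locally Lipschitz $w_i:\mathcal D\to[1,\kappa]$. Assume $r<M$, (A1) and (A2), and assume that (A3) holds for all locally Lipschitz nominal controllers $v(x)$ of peak at most one. Then $\Gamma\ge M^{1/(2r)}/(10\kappa)$.

*Proof.* The filter is now a projection for the inner product $\langle u,v\rangle_w=\sum_iw_iu_i^\top v_i$. In the proof of Lemma 3.2, use the nominal controller $v_i=-p_ie/w_i(x)$. Then $\|u\|^2\le\|u\|_w^2\le\langle u,v\rangle_w=-P^\top u$, which is (5). The maps $\Phi_k$ are $\sqrt\kappa$-Lipschitz, and we choose the subsequence so that the weights also converge. The lemma follows, with (b) and (c) in the limiting inner product and with the blocks of $P$ replaced by $p_ie/w_i$.

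In the proof of Theorem 3.3(ii), divide block $i$ of each $q_j$ by $w_i$. The $q_j$ remain orthogonal, and $\mu_j=\|q_j\|_w^2\in[1/\kappa,1]$. With $S_l=\sum_{j\le l}\mu_j\zeta_j$, we obtain $S_l\ge1/(2\kappa)$ for some $l<r$. The bound $\|v\|_{\max}\le1$ still holds, and so does (6) in the weighted inner product. ∎

## IV. Controller Synthesis

We now add $r-1$ constraints to the QP of [1]. The construction applies to general input-affine agents $\dot x_i=f_i(x_i)+G_i(x_i)u_i$ with locally Lipschitz $f_i$ and $G_i$. Write the CBF constraint as
$$\sum_ig_i^\top u_i\ge-\beta, \tag{7}$$
where $g_i=G_i^\top\nabla_{x_i}H$ and $\beta=\alpha(H)+\sum_if_i^\top\nabla_{x_i}H$. Both are locally Lipschitz in $x$.

Under (7) alone, the correction of agent $i$ is proportional to $p_i:=\|g_i\|$. A few agents with large $p_i$ may then have to compensate for many agents with small $p_i$. Clipping the coefficients limits this effect.

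For $j=0,\dots,r-1$, let $\eta_j$ be the $\lceil M^{j/r}\rceil^{\rm th}$ largest of $p_1,\dots,p_M$, and set $\eta_r=0$. Let $g_i^j$ be the projection of $g_i$ onto the ball of radius $\eta_j$ about the origin. Fix $\bar u\ge0$ and $\theta\in(0,1)$, and put $\varepsilon_j=(\theta/r)^2\sum_{k<j}\eta_k$. The controller is
$$\begin{aligned}u^\star=\arg\min_u\ &\tfrac12\|u-v\|^2\\ \text{s.t. }\ &\sum_i(g_i^j)^\top u_i\ge-\beta-\bar u\sum_i(p_i-\eta_j)_+-\varepsilon_j,\quad j=0,\dots,r-1.\end{aligned} \tag{8}$$
Constraint $j=0$ is exactly (7). Forming the others takes one sort and $\mathcal O(rM)$ operations on agent blocks. The offsets $\varepsilon_j$ keep coinciding rows from being active together, which yields Lipschitz continuity.

**Proposition 4.1.** Consider a state at which some input of peak at most $\bar u$ satisfies (7).

**(i)** Every such input is feasible for (8).

**(ii)** If $\|v\|_{\max}\le1$, then
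$$\|u^\star-v\|_{\max}\le\frac{1+\bar u+\theta}{1-\theta}\cdot\frac{1+M^{1/(2r)}}2.$$

**(iii)** If $\beta>0$ or some $g_i\ne0$, then $u^\star$ is locally Lipschitz in $(x,v)$ at this state, for every $v$.

*Proof.* **(i)** This follows from $\|g_i-g_i^j\|=(p_i-\eta_j)_+$ and $\varepsilon_j\ge0$.

**(ii)** Write $g_i=p_i\hat g_i$ with unit vectors $\hat g_i$, chosen arbitrarily if $p_i=0$. Put
$$c_i^j=\min\{p_i,\eta_j\},\qquad d_i=\hat g_i^\top u_i^\star-\bar u,\qquad\beta'=\beta+\bar u\sum_ip_i.$$
The hypothesis gives $\beta'\ge0$. At $u^\star$, constraint $j$ reads
$$\sum_ic_i^jd_i\ge-\beta'-\varepsilon_j. \tag{9}$$
This inequality also holds for $j=r$, where the left side is zero.

By the optimality conditions,
$$u_i^\star=v_i+\omega(p_i)\hat g_i,\qquad\omega(s)=\sum_{k<r}\lambda_k\min\{s,\eta_k\},$$
where $\lambda_k\ge0$ vanishes for inactive constraints. The function $\omega$ is concave and nondecreasing, with $\omega(0)=0$. Moreover,
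$$d_i\ge\omega(p_i)-1-\bar u. \tag{10}$$
Assume $\omega\not\equiv0$, since otherwise $u^\star=v$. Let $j$ be the smallest index with $\lambda_j>0$. Then $\eta_j>0$ and $\|u^\star-v\|_{\max}\le\omega(\eta_j)$.

The gaps $\eta_{l-1}-\eta_l$, for $l=j+1,\dots,r$, sum to $\eta_j$. Hence there is a smallest $l>j$ with
$$\delta:=\eta_{l-1}-\eta_l\ge\theta\eta_j/r.$$
By minimality, $\eta_{l-1}\ge(1-\theta)\eta_j$. Concavity then gives $\Omega:=\omega(\eta_{l-1})\ge(1-\theta)\omega(\eta_j)$. With $\varphi=(1+M^{1/(2r)})/2\ge1$, it suffices to prove $\Omega\le(1+\bar u+\theta)\varphi$. We may therefore assume $\Omega\ge1+\bar u$.

Constraint $j$ holds with equality. Subtracting (9) for the index $l$ yields
$$\sum_i(c_i^j-c_i^l)d_i\le\varepsilon_l-\varepsilon_j\le\theta^2\eta_j/r\le\theta\delta.$$
The difference $c_i^j-c_i^{l-1}$ is nonnegative. It is positive only if $p_i>\eta_{l-1}$, and then $d_i\ge0$ by (10). Dropping these contributions and dividing by $\delta$ gives
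$$\sum_ia_id_i\le\theta,\qquad a_i:=\frac{c_i^{l-1}-c_i^l}{\delta}\in[0,1]. \tag{11}$$

Since $p_i\ge a_i\eta_{l-1}$, monotonicity and concavity give $\omega(p_i)\ge a_i\Omega$. At least one $a_i$ equals one, so (10) and (11) imply
$$\Omega\sum_ia_i^2\le(1+\bar u+\theta)\sum_ia_i. \tag{12}$$

It remains to compare the two sums. At least $N=\lceil M^{(l-1)/r}\rceil$ of the $a_i$ equal one, and at most $M^{l/r}\le M^{1/r}N$ are nonzero. Using $a-\varphi a^2\le1/(4\varphi)$ and $4\varphi(\varphi-1)=M^{1/r}-1$, we obtain
$$\sum_i(a_i-\varphi a_i^2)\le N(1-\varphi)+\frac{(M^{1/r}-1)N}{4\varphi}=0.$$
Together with (12), this proves the claim.

**(iii)** Order statistics are Lipschitz, and projection onto a centered ball is Lipschitz in the point and the radius. The data of (8) are therefore locally Lipschitz in $x$. By Robinson's theorem, it suffices to show that the active rows are linearly independent.

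If all $g_i$ vanish, then $\beta>0$ and no constraint is active. Otherwise $\eta_0>0$. By (9), a constraint with $\eta_j=0$ is inactive, since then $\varepsilon_j>0$. If $\eta_j=\eta_l>0$ with $j<l$, then $\varepsilon_l>\varepsilon_j$, so constraint $l$ is inactive.

The active constraints thus have distinct positive levels $\eta_j$. For each such level, select an agent $i$ with $p_i=\eta_j$, and take the components of the active rows along $\hat g_i$. The resulting square matrix is $[\min\{\eta_j,\eta_l\}]$. It is the covariance matrix of Brownian motion at distinct positive times, so it is nonsingular. ∎

**Remark 4.2.** With $\bar u=1$, part (i) shows that (8) returns the same input as the QP with constraint (7) alone whenever that input has peak at most one. With $\bar u=0$, the bound in (ii) is smaller, but the filter may intervene more often. In both cases, every nominal input of peak at most one passes unchanged at states where $\beta\ge\sum_ip_i$.

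We can now answer Problem 2.2.

**Theorem 4.3.** Consider the single integrators (2) under the assumptions of Sec. II-A, with any $m\in\{1,\dots,M\}$.

**(i) Optimal gain.** For $1\le r<M$, the bounds (1) hold.

**(ii) Above two.** For $\gamma>2$, the least number $r^\star$ of constraints in an admissible filter of peak gain at most $\gamma$ satisfies
$$\frac{\ln M}{2\ln(10\gamma)}\le r^\star\le1+\frac{\ln M}{2\ln(2\gamma-3)}.$$

**(iii) Below two.** For $0<\gamma<2$, every admissible filter of peak gain at most $\gamma$ has at least $(1-\gamma/2)M$ constraints.

*Proof.* The lower bounds follow from Theorem 3.3. Those in (ii) and (iii) are trivial if $r\ge M$.

For the upper bounds, let $r\ge1$. Choose $\tau$ so that the right side of (3) is less than $W$, and use (8) with $\bar u=0$ on $\mathcal D=\{H>0\}$. Condition (A1) follows from (3). On $\mathcal D$ we have $\beta=\alpha(H)>0$, so (A2) holds and Proposition 4.1 applies. In particular, the filter is locally Lipschitz.

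Along solutions, $\|\dot x\|\le\|v\|$ and $\dot H\ge-\alpha(H)$. By the comparison lemma, $H$ is bounded away from zero on bounded time intervals. Solutions thus remain in compact subsets of $\mathcal D$ on such intervals and exist for all time. This proves (A3).

Proposition 4.1(ii) gives
$$\Gamma\le1+\frac{1+\theta}{1-\theta}\cdot\frac{1+M^{1/(2r)}}2.$$
Letting $\theta\to0$ proves (i). The limit is strictly less than $\gamma$ when $r>\ln M/(2\ln(2\gamma-3))$, which proves (ii). ∎

If $\nabla H\ne0$ on $\{H=0\}$, as assumed in [1], then Proposition 4.1(iii) also gives local Lipschitz continuity at the boundary of the safe set.

**Remark 4.4.** The lower bounds concern the structure (4), in which per-agent input bounds would count among the $r$ constraints. They do not cover constraints that depend on the nominal input, or weights of unbounded ratio. For example, if $\beta\ge0$ and all $p_i>0$, the weights $w_i=p_i$ give gain at most two with (7) alone. That filter corrects every agent by the same amount, however little the agent affects the task.

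## V. Numerical Illustration

**Example 5.1.** Let $n=1$, $h(x)=x$ and $m=M=100$, so that $H=-\tau\ln\sum_i\exp(-x_i/\tau)$. Take $x_1=\tau\ln12$ and $x_i=\tau\ln108$ for $i\ge2$. Then $H=0$ and $\nabla H=(9,1,\dots,1)/108$.

For $v=(1,-1,\dots,-1)$, the controller of [1] returns $(5.5,-0.5,\dots,-0.5)$. Agent 1 was the only agent moving inward, yet it is sped up by the factor $5.5=(1+\sqrt M)/2$.

With $r=2$, $\bar u=0$ and $\theta=0.1$, the QP (8) adds the constraint $\sum_iu_i\ge-0.0225$. Its solution is approximately $(1.98,-0.02,\dots,-0.02)$. ◇

The table evaluates the bounds on $\Gamma^\star$ from Theorems 3.3(i) and 4.3(i). The last two team sizes occur in the scalability experiment of [1].

| $M$ | $r=1$ | $r=2$ | $r=3$ | $r=5$ |
|---|---|---|---|---|
| 100 | ≥ 5.5 | ≤ 3.1 | ≤ 2.6 | ≤ 2.3 |
| 800 | ≥ 14.6 | ≤ 4.2 | ≤ 3.1 | ≤ 2.5 |
| 20000 | ≥ 71.2 | ≤ 7.5 | ≤ 4.2 | ≤ 2.9 |

## VI. Conclusion

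For single integrators and a region contained in a half-space, the optimal peak gain of an admissible min-norm counting filter with $r<M$ constraints is $\Theta(M^{1/(2r)})$. The one-constraint controller of [1] has the optimal order for $r=1$, and clipped copies of its constraint attain the optimal order for every other $r$. Logarithmically many constraints reach any fixed gain above two, while linearly many are needed below two. The exact leading constant for $r\ge2$ remains open, as do lower bounds for higher-order dynamics.
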